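# A SHORT CONVERGENCE PROOF FOR THE MOMENTUM BLOCK-RANDOMIZED STOCHASTIC ALGORITHM FOR TENSOR CP DECOMPOSITION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wang, Cui and Han introduced mBrasCPD, a block-randomized stochastic proximal gradient method with momentum for the canonical polyadic decomposition. Their main theorem says that the expected squared proximal residual has lower limit zero. We give a short, self-contained proof. Adding three elementary inequalities bounds the residual along every sample path, and the bound telescopes. The argument needs neither unbiased gradients nor nonexpansiveness of the proximal operator. It uses a weaker stepsize condition, gives an explicit bound that is attained in an example, and avoids two limit arguments that are incomplete in the original proof.

**Key words:** *momentum, stochastic proximal gradient, canonical polyadic decomposition, convergence analysis*

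**Mathematics Subject Classification:** *15A69, 90C15, 90C26*

## 1 Introduction

The canonical polyadic decomposition (CPD) writes a tensor as a sum of rank-one terms; see [3] for its applications. Given $\mathcal X\in\mathbb R^{I_1\times\cdots\times I_N}$ and a rank $R$, one seeks factors $A=(A_1,\dots,A_N)$, with $A_n\in\mathbb R^{I_n\times R}$, that minimize

$$
\Phi(A)=f(A)+\sum_{n=1}^N h_n(A_n),\qquad 
f(A)=\frac12\Big\|\mathcal X-\sum_{r=1}^R A_1(:,r)\circ\cdots\circ A_N(:,r)\Big\|^2. \tag{1.1}
$$

Here $\circ$ is the outer product, and each regularizer $h_n$ is proper, closed and convex. All norms and inner products, including those of tuples of matrices, are the Frobenius ones.

Put $J_n=\prod_{j\ne n}I_j$. Let $X_{(n)}\in\mathbb R^{J_n\times I_n}$ be the mode-$n$ unfolding of $\mathcal X$, and let $H_n\in\mathbb R^{J_n\times R}$ be the Khatri–Rao product of the factors other than $A_n$. Then

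$$
f(A)=\tfrac12\|X_{(n)}-H_nA_n^\top\|^2. \tag{1.2}
$$

Fu et al. [1] proposed BrasCPD, which updates one random factor at a time using a random set of rows in (1.2). Wang, Cui and Han [11] added Polyak's momentum [8] and obtained mBrasCPD. Their convergence result [11, Theorem 3.5] is the subject of this paper. Its proof follows a scheme that goes back to Ghadimi, Lan and Zhang [2]: first show that the stochastic steps become small, then transfer this to the exact residual. We know of no other proof of that theorem. The later works [6, 12] analyze different algorithms, which use variance reduction. The work [10] treats random blocks with momentum for convex problems with exact gradients.

Our proof bounds the exact residual directly, by combining two known ideas. The first is to compare a stochastic proximal point with its exact counterpart. It was used for one block without momentum by Reddi et al. [9] and Li and Li [4], and the streamlined version in [5, Appendix A] is the closest precedent for our calculation. The second is to telescope the momentum against a squared step, as in [13, 7] and in [11] itself.

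What we add is the way these ideas fit together. When the comparison point includes the momentum, the comparison produces exactly the residual of [11]. It also leaves over exactly the quadratic term that the stepsize condition of [11] needs to absorb the momentum. The theorem then follows by summation, with no transfer step.

Section 2 recalls the algorithm, and Section 3 contains the proof. Section 4 gives examples, and Section 5 concludes.

## 2 Algorithm

For a proper closed convex function $h$ and $\alpha>0$, write

$$
\operatorname{Prox}_{\alpha h}(y)=\arg\min_u\Big\{h(u)+\frac1{2\alpha}\|u-y\|^2\Big\}.
$$

We denote the $k$th iterate by $A^k$, the corresponding matrix $H_n$ by $H_n^k$, and the gradient of $f$ in block $n$ by $\nabla_nf$.

---

**Algorithm 1** mBrasCPD [11]

**Input:** $\mathcal X$, rank $R$, sample size $B$, initial point $A^{-1}=A^0$, and deterministic sequences $\alpha_k>0$ and $\beta_k$.

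For $k=0,1,2,\dots$:

1. Draw a mode $n=\xi_k$ uniformly from $\{1,\dots,N\}$, independently of the past.
2. Draw a uniformly random $B$-element subset $\mathcal F$ of $\{1,\dots,J_n\}$.
3. With $H=H_n^k(\mathcal F,:)$, form $G^k=\frac1B\big(A_n^kH^\top H-X_{(n)}(\mathcal F,:)^\top H\big)$.
4. Keep the other factors fixed and set
$$
A_n^{k+1}=\operatorname{Prox}_{\alpha_kh_n}\big(A_n^k-\alpha_kG^k+\beta_k(A_n^k-A_n^{k-1})\big).
$$

---

The estimator enters our analysis only through its error

$$
e^k=G^k-\nabla_{\xi_k}f(A^k).
$$

In particular, the proof applies both with the factor $1/B$ printed in [11] and with the factor $J_n/B$, which makes $G^k$ unbiased for (1.2).

## 3 Convergence Analysis

We use two standard facts, and include their proofs.

**Lemma 3.1.** *(i) If $A'$ is obtained from $A$ by adding $D$ to block $n$, then*

$$
f(A')-f(A)\le\langle\nabla_nf(A),D\rangle+\tfrac12\lambda_{\max}(H_n^\top H_n)\|D\|^2.
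$$

*(ii) If $u=\operatorname{Prox}_{\alpha h}(y)$ and $h(z)<\infty$, then $h(u)-h(z)\le\frac1\alpha\langle y-u,u-z\rangle$.*

*Proof.* For (i), expand (1.2); the quadratic term is $\frac12\|H_nD^\top\|^2$. For (ii), compare the minimizer $u$ with $u+t(z-u)$, where $0<t\le1$. By convexity,

$$
0\le t\big(h(z)-h(u)\big)+\tfrac t\alpha\langle y-u,u-z\rangle+\tfrac{t^2}{2\alpha}\|z-u\|^2.
$$

Divide by $t$ and let $t\downarrow0$. □

The following assumptions are those of [11].

**Assumption 3.1.** $\sum_{k\ge0}\alpha_k=\infty$.

**Assumption 3.2.** $\Phi^*=\inf\Phi$ is finite.

**Assumption 3.3.** There are numbers $\sigma_k$ with $\sum_{k\ge0}\alpha_k\sigma_k^2<\infty$ and $\mathbb E[\|e^k\|^2\mid\mathcal B^k,\xi_k]\le\sigma_k^2$, where $\mathcal B^k$ is generated by the draws before iteration $k$.

We also keep the two conventions used in the analysis of [11]. First, $L$ is a constant such that

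$$
\lambda_{\max}\big((H_{\xi_k}^k)^\top H_{\xi_k}^k\big)\le L
$$

along the iterates; it is introduced in this way just before [11, (3.8)]. Second, $\Phi(A^0)$ is finite, as is tacitly required in [11, (3.13)–(3.15)]. Then every $\Phi(A^k)$ is finite, because proximal points lie in the domain of the regularizer.

The stationarity measure of [11] is $P^k=(P_1^k,\dots,P_N^k)$, where

$$
P_n^k=\frac1{\alpha_k}\Big(A_n^k-\operatorname{Prox}_{\alpha_kh_n}\big(A_n^k-\alpha_k\nabla_nf(A^k)+\beta_k(A_n^k-A_n^{k-1})\big)\Big).
$$

Put $p^k=(A^k-A^{k+1})/\alpha_k$ for $k\ge0$ and $m_k=\alpha_{k-1}\beta_k$ for $k\ge1$. The first step has no momentum, so we set $m_0=0$ and $p^{-1}=0$. The stepsize condition [11, (3.12)] reads

$$
0\le m_{k+1}<\alpha_k-L\alpha_k^2-m_k\qquad(k\ge0). \tag{3.1}
$$

We need only its consequence

$$
|m_k|+|m_{k+1}|\le\alpha_k-L\alpha_k^2\qquad(k\ge0). \tag{3.2}
$$

**Lemma 3.2.** *Under (3.2), every sample path of Algorithm 1 satisfies*

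$$
2\big(\Phi(A^{k+1})-\Phi(A^k)\big)\le\alpha_k\big(\|e^k\|^2-\|P_{\xi_k}^k\|^2\big)+|m_k|\,\|p^{k-1}\|^2-|m_{k+1}|\,\|p^k\|^2. \tag{3.3}
$$

*Proof.* Let $n=\xi_k$, and abbreviate $\alpha_k,A_n^k,p_n^k,P_n^k,e^k$ to $\alpha,x,p,P,e$. Only block $n$ moves, so $\|p\|=\|p^k\|$. With $w=\nabla_nf(A^k)+\frac{m_k}{\alpha}p_n^{k-1}$, the definitions say that

$$
x-\alpha P=\operatorname{Prox}_{\alpha h_n}(x-\alpha w),\qquad 
x-\alpha p=\operatorname{Prox}_{\alpha h_n}\big(x-\alpha(w+e)\big).
$$

Lemma 3.1 therefore gives

$$
\begin{aligned}
h_n(x-\alpha P)-h_n(x)&\le\alpha\langle w-P,\,P\rangle,\\
h_n(x-\alpha p)-h_n(x-\alpha P)&\le\alpha\langle w+e-p,\,p-P\rangle,\\
f(A^{k+1})-f(A^k)&\le-\alpha\langle\nabla_nf(A^k),\,p\rangle+\tfrac12L\alpha^2\|p\|^2.
\end{aligned}
$$

Add the three lines, multiply by two, and complete the square:

$$
\begin{aligned}
2\big(\Phi(A^{k+1})-\Phi(A^k)\big)
&\le2\alpha\big(\langle e-p,p-P\rangle-\|P\|^2\big)+2m_k\langle p_n^{k-1},p\rangle+L\alpha^2\|p\|^2\\
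&=\alpha\big(\|e\|^2-\|P\|^2-\|e-p+P\|^2\big)+2m_k\langle p_n^{k-1},p\rangle-(\alpha-L\alpha^2)\|p\|^2.
\end{aligned}
$$

Drop the term $-\alpha\|e-p+P\|^2$, use $2m_k\langle p_n^{k-1},p\rangle\le|m_k|\big(\|p^{k-1}\|^2+\|p\|^2\big)$, and apply (3.2). □

Since (3.1) implies (3.2), the next statement contains [11, Theorem 3.5].

**Theorem 3.3.** *Under Assumptions 3.1–3.3 and condition (3.2),*

$$
\sum_{k=0}^\infty\alpha_k\,\mathbb E\|P^k\|^2\le N\Big(2\big(\Phi(A^0)-\Phi^*\big)+\sum_{k=0}^\infty\alpha_k\sigma_k^2\Big)<\infty. \tag{3.4}
$$

*In particular, $\liminf_{k\to\infty}\mathbb E\|P_n^k\|^2=0$ for every $n$, and one subsequence serves for all $n$.*

*Proof.* Sum (3.3) over $0\le k\le K$. The objective values and the momentum terms telescope. Since $m_0=0$ and $\Phi\ge\Phi^*$,

$$
\sum_{k=0}^K\alpha_k\|P_{\xi_k}^k\|^2\le2\big(\Phi(A^0)-\Phi^*\big)+\sum_{k=0}^K\alpha_k\|e^k\|^2.
$$

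The tuple $P^k$ is determined before the uniform draw of $\xi_k$, so $\mathbb E\|P_{\xi_k}^k\|^2=\frac1N\mathbb E\|P^k\|^2$. Also $\mathbb E\|e^k\|^2\le\sigma_k^2$. Taking expectations and letting $K\to\infty$ proves (3.4). Since $\sum_k\alpha_k=\infty$, this forces $\liminf_k\mathbb E\|P^k\|^2=0$. □

The proof is now complete. The remarks and examples below are not needed for it.

**Remark 3.4.** The proof in [11] runs through its displays (3.4)–(3.18). It uses unbiasedness of the estimator, two applications of nonexpansiveness, and two applications of a lemma on sequences. Its descent lemma lacks the term $-\alpha_k\|P_{\xi_k}^k\|^2$ of (3.3), so convergence has to come from the slack in (3.1):

$$
\sum_kc_k\,\mathbb E\|p^k\|^2<\infty,\qquad c_k=\alpha_k-L\alpha_k^2-m_k-m_{k+1}>0.
$$

Two further steps are then needed, and both are incomplete as written.

1. The deduction of $\liminf_k\mathbb E\|p^k\|^2=0$ requires $\sum_kc_k=\infty$, which the hypotheses do not imply (Example 4.1).
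2. This lower limit is combined with $\liminf_k\sigma_k^2=0$, although the two are not shown to occur along a common subsequence.

Neither step arises in the proof above.

**Remark 3.5.** If $C$ denotes the bound in (3.4), then

$$
\min_{0\le k\le K}\mathbb E\|P^k\|^2\le C\Big/\sum_{k=0}^K\alpha_k.
$$

For convergence of the series, it suffices that (3.2) hold from some index $k_0$ on. Indeed, one can sum (3.3) from $k_0$, and the initial terms have finite expectation because they take finitely many values. Thus the lower-limit conclusion does not depend on the convention for $m_0$.

**Remark 3.6.** The conclusion also holds for the usual gradient mapping $Q^k$, defined like $P^k$ but without the momentum term. Nonexpansiveness of the proximal operator gives

$$
\|p^k\|\le\|P^k\|+\|e^k\|,\qquad \|Q^k\|\le\|P^k\|+\frac{|m_k|}{\alpha_k}\|p^{k-1}\|.
$$

The first inequality and (3.4) show that $\sum_k\alpha_k\mathbb E\|p^k\|^2<\infty$. By (3.2), $m_k^2\le\alpha_{k-1}\alpha_k$ for $k\ge1$. Hence the second gives $\alpha_k\|Q^k\|^2\le2\alpha_k\|P^k\|^2+2\alpha_{k-1}\|p^{k-1}\|^2$, and so $\sum_k\alpha_k\mathbb E\|Q^k\|^2<\infty$.

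## 4 Examples

Take $N\ge2$, $I_1=\dots=I_N=R=B=1$, $\mathcal X=0$ and $A^0=(1,\dots,1)$. Let $h_1$ be the indicator function of $[-1,1]$, and let $h_n$ be that of $\{1\}$ for $n\ge2$. The gradients are exact, so we may take $\sigma_k=0$. Moreover, $L=1$ is admissible, $\Phi(A^0)-\Phi^*=\frac12$, and $P_n^k=0$ for $n\ge2$. Write $a_k=A_1^k$.

**Example 4.1.** Let $\alpha_k=\frac12$ and $\beta_k=\frac14(1-2^{-k})$. All hypotheses of [11, Theorem 3.5] hold, but the slack $c_k=3\cdot2^{-k-4}$ is summable. The argument in [11] does not cover these parameters, whereas Theorem 3.3 does.

**Example 4.2.** Let $\alpha_k=1$ and $\beta_k=0$, which (3.2) allows. Then $P_1^k=a_k$, which equals $1$ until mode $1$ is first updated and $0$ afterwards. The left side of (3.4) is $\sum_{k\ge0}(1-1/N)^k=N$, so the bound is attained.

**Example 4.3.** A footnote to [11, Theorem 3.5] suggests that the requirement $m_{k+1}\ge0$ can be dropped when $\beta_k$ is bounded below. Condition (3.2) does allow negative momentum, but simply deleting that requirement from (3.1) is not valid.

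Let $\alpha_k=2$ and $\beta_k=-2$, so that the strict inequality in (3.1) holds. If $a_{k-1},a_k\in\{-1,1\}$, the proximal argument in mode $1$ is $-a_k$ or $-5a_k$, and its projection is $-a_k$. By induction, $|P_1^k|=|a_k|=1$ for all $k$ on every sample path.

## 5 Conclusion

The convergence theorem for mBrasCPD follows by summing the single pathwise inequality (3.3). Probability enters only in the final expectation. The tensor structure enters only through Lemma 3.1(i), so the same proof applies to any differentiable loss with a quadratic upper bound of constant $L$ in each block.
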